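# A Polynomial Quantum Lower Bound for Log-Concave Normalizing Constants, and Faster Coherent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f\colon\mathbb R^d\to\mathbb R$ be smooth and strongly convex. We study how the dimension affects the quantum query complexity of estimating $Z=\int e^{-f}$ and of preparing the state with amplitudes $e^{-f/2}/\sqrt Z$. First, we prove that estimating $Z$ to multiplicative error $\epsilon\ge d^{-1/3}$ takes $\widetilde\Omega((d/\epsilon^2)^{1/5})$ quantum evaluation and gradient queries, even at condition number 2 and with oracles of unlimited precision. The previous lower bound did not grow with $d$. The problem therefore has no superpolynomial quantum speedup, and it is polynomially harder for a quantum computer than sampling is for a classical one. Second, at constant condition number and accuracy, we prepare the state from a cold start with $\widetilde O(d^{1/4})$ queries and show that $\widetilde\Omega(d^{1/5})$ are necessary. Both lower bounds rest on an exact reduction to dimension $O(T)$ of any $T$-query interaction with a random spin-glass potential.

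## 1 Introduction

Sampling and integration are the two basic computational tasks for a high-dimensional density. Childs, Li, Liu, Wang, and Zhang [1] gave quantum algorithms for both when the density is strongly log-concave. They showed that their estimator of the normalizing constant is nearly optimal in the accuracy. The dependence on the dimension was left open, and they asked whether it can be sublinear, which is impossible classically [2].

One could hope for much more than a sublinear bound. A gradient query acts on all coordinates at once, and well-conditioned densities can now be sampled classically with $d^{o(1)}$ queries [3]. The lower bound of [1] leaves room for an exponential quantum speedup. We show that there is none.

**Formulation.** Let $f$ be $\mu$-strongly convex and $L$-smooth, and put
$$\kappa=L/\mu,\qquad Z=\int_{\mathbb R^d}e^{-f},\qquad \rho=e^{-f}/Z,\qquad |\rho\rangle=\sqrt\rho\in L^2(\mathbb R^d).$$
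As in [1], algorithms use the oracles $|x,y\rangle\mapsto|x,y+f(x)\rangle$ and $|x,z\rangle\mapsto|x,z+\nabla f(x)\rangle$. We consider two tasks.

- *Normalizing constant estimation:* output $\widetilde Z\in[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $2/3$.
- *Coherent sampling:* output a state close to $|\rho\rangle$. Other registers may be discarded.

Our lower bounds hold for the class $\mathcal P_d$ of $C^\infty$ potentials with $f(0)=0$, $\nabla f(0)=0$, and $\frac23I\preceq\nabla^2f\preceq\frac43I$.

**Contributions.** The main result is a lower bound polynomial in the dimension.

**Theorem 1.1 (Main normalizing constant result).** *Let $d^{-1/3}\le\epsilon\le1/2$. Every quantum algorithm that estimates $Z$ within multiplicative error $\epsilon$ for all $f\in\mathcal P_d$ makes*
$$\Omega\big((d/\epsilon^2)^{1/5}/\log^{3/5}d\big)$$
*evaluation and gradient queries.*

For smaller $\epsilon$, the bound $\epsilon^{-1+o(1)}$ of [1] takes over. With the upper bounds of [1, 2], the quantum query complexity at constant $\kappa$ and $\epsilon$ is $d^{\Theta(1)}$. The same method, paired with a new algorithm, confines the exponent of coherent sampling to $[1/5,1/4]$.

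**Theorem 1.2 (Main coherent sampling result).**

1. *Given one classical sample whose law is within total variation distance $\epsilon_0$ of $\rho$, a quantum algorithm outputs a state within trace distance $\epsilon_0+\epsilon$ of $|\rho\rangle$ using $\widetilde O(\kappa(d+\kappa)^{1/4}\epsilon^{-2})$ gradient queries.*
2. *Fix $F>0$. Every quantum algorithm whose output $\varrho$ satisfies $\langle\rho|\varrho|\rho\rangle\ge F$ for all $f\in\mathcal P_d$ makes $\Omega(d^{1/5}/\log^2d)$ queries.*

Given the minimizer, the classical sample costs $\widetilde O(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ expected queries [4, 5]. For $\kappa\le\sqrt d$, the total from a cold start is thus $\widetilde O(\kappa d^{1/4}\epsilon^{-2})$. The exponent $1/4$ was reached in [1] only from a coherent warm start. From a cold start, the annealing schedule used there already has about $\sqrt d$ stages.

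*Table 1. Query bounds at constant condition number. Sampling bounds are at constant accuracy.*

| Task | Upper bound | Lower bound |
|---|---|---|
| Estimating $Z$, classical [2] | $\widetilde O(d^{4/3}\epsilon^{-2})$ | $d^{1-o(1)}\epsilon^{-2+o(1)}$ |
| Estimating $Z$, quantum [1] | $\widetilde O(d^{3/2}\epsilon^{-1})$ | $\epsilon^{-1+o(1)}$ |
| Estimating $Z$, quantum (Theorem 1.1) | | $\widetilde\Omega(d^{1/5}\epsilon^{-2/5})$ |
| Classical sampling [3, 6] | $d^{o(1)}$ | $\exp(\Omega(\log^{1/3}d))$ |
| Coherent sampling [1] | $\widetilde O(d)$ | |
| Coherent sampling (Theorem 1.2) | $\widetilde O(d^{1/4})$ | $\widetilde\Omega(d^{1/5})$ |

Appendix A discusses related work and the sources of the ideas we use.

**Techniques.**

- *Dimension reduction (Lemma 3.2).* We hide an additive constant $\theta$ under a random Gaussian field. Once the field is purified, each query displaces a system of bosons. These displacements are covariant under the complex unitary group, although the oracle has only orthogonal symmetry. Schur–Weyl duality then replaces $d$ by $O(T)$ exactly.
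- *Interpolation and uncertainty (Lemma 3.4).* In the reduced system, a measurement of the bosons reveals the momentum conjugate to $\theta$. The uncertainty principle then prevents the algorithm from knowing $\theta$.
- *Restoring coherence (Lemma 4.1).* A classical sample gives a narrow wave packet. We widen it with a measure-preserving flow that forgets its initial position. The cost of simulating the flow depends only on the second moment of a small residual force.

**Open questions.**

- Is the true exponent $1/4$? Our bounds do not match. Replacing $m$ by $\sqrt m$ in the noise level of Lemma 3.3 would raise both lower bounds to $1/4$, but this needs a different measurement.
- Can $Z$ be estimated with $d^{1/4+o(1)}$ queries?
- Can Theorem 1.2(1) be made gate-efficient, garbage-free, and polylogarithmic in $1/\epsilon$? We bound only the number of queries.

## 2 Preliminaries

**Queries.** After a Fourier transform of the output register, both oracles are cases of
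$$Q_f|x,s,v\rangle=e^{i(sf(x)+\langle v,\nabla f(x)\rangle)}|x,s,v\rangle .$$
We count one use of $Q_f$ as a query. The labels may be continuous or discrete, with any range, so inverse and controlled queries are included. Between queries, an algorithm applies arbitrary input-independent unitaries on a separable space.

Call a query *simple* if it equals $\sum_jP_je^{is_jf(x_j)}$ for a finite projective measurement $\{P_j\}$. Approximate the labels by finitely valued functions and $\langle v,\nabla f\rangle$ by a difference quotient. This gives a sequence of products of two simple queries that converges strongly to $Q_f$ for every $f\in C^1$. By dominated convergence, under a fixed input distribution we may replace $T$ queries by $2T$ simple ones with arbitrarily small error.

**Fock space.** The Fock space of a finite-dimensional complex Hilbert space $\mathcal E$ is $\bigoplus_{j\ge0}\mathrm{Sym}^j\mathcal E$. Its *vacuum* spans the summand $j=0$. For $w\in\mathcal E$, let $W(w)=\exp(a^\dagger(w)-a(w))$ be the displacement operator. We use three standard facts.

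- **(F1)** $W(w)W(w')$ equals $W(w+w')$ up to a phase, which is 1 if $\langle w,w'\rangle$ is real. A unitary $g$ on $\mathcal E$ acts on Fock space, fixes the vacuum, and satisfies $gW(w)g^\dagger=W(gw)$.
- **(F2)** If $\Gamma$ is a standard Gaussian vector in $\mathbb R^p$, then $L^2(\Gamma)$ is the Fock space of $\mathbb C^p$, with vacuum the constant function. For real $w$, the operator $W(iw)$ multiplies by $e^{i\langle\Gamma,w\rangle}$, and $(W(w)\Psi)(\Gamma)=e^{\langle\Gamma,w\rangle-\|w\|^2}\Psi(\Gamma-2w)$.
- **(F3)** The *heterodyne measurement* has an outcome $Y\in\mathcal E$. In the vacuum, $Y$ is a standard complex Gaussian. Applying $W(w)$ to any state translates the law of $Y$ by $w$.

**Notations.** We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$. Tildes hide logarithms of $d,\kappa,1/\epsilon$. The standard Gaussian density is $\gamma$, and $\hat x=x/|x|$. Inner products are linear in the second argument. In lower bounds, $d$ is sufficiently large.

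## 3 Quantum Lower Bound for Estimating Normalizing Constants

We state four lemmas, proved in Appendix B, and deduce Theorem 1.1.

**Hard instances.** Fix a large integer $m$ and $\sigma>0$. Put $\ell=\log m$, $N=m^6$, and
$$\sigma_k^2=\frac{\sigma^2}{(1+k/m)^3},\qquad \varphi(z)=\bigoplus_{k=1}^N\sigma_kz^{\otimes k},\qquad V=\sum_{k=1}^N\sigma_k^2\le\sigma^2m .$$
For $z\in\mathbb C^D$, the vector $\varphi(z)$ lies in $\mathcal E_D=\bigoplus_{k=1}^N(\mathbb C^D)^{\otimes k}$. Let $\mathcal F_D$ be the Fock space of $\mathcal E_D$.

Let $\Gamma$ be a standard Gaussian vector in the real part of $\mathcal E_d$, and put $G(u)=\langle\Gamma,\varphi(u)\rangle$ for unit $u\in\mathbb R^d$. Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that is 0 on $[0,1/4]$ and 1 on $[1/2,\infty)$. Our potentials are
$$f(x)=\tfrac12|x|^2+\chi(|x|/\sqrt d)\,\big(\theta+G(\hat x)\big).\tag{3.1}$$

**Lemma 3.1.** *For each $\theta$,*
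$$\mathbb E\sup_x\|\nabla^2f(x)-I\|\lesssim\sqrt{\sigma^2m^3\ell^2/d}+|\theta|/d .$$
*If $V+\sigma^4\le d/4$, then also*
$$\mathbb E\big|(2\pi)^{-d/2}e^{\theta-V/2}Z-1\big|\lesssim\sqrt{(V+\sigma^4)/d}+e^{|\theta|-d/4}.$$

**Dimension reduction.** Purify $\Gamma$ in $\mathcal F_d$ and $\theta$ in $\mathcal K=L^2(\mathbb R)$. Let $S=-i\,\partial_\theta$ on $\mathcal K$. By (F2), a query label $(x,s)$ acts on these registers, up to a known phase, as
$$W\big(is'\varphi(\hat x)\big)\otimes e^{is'\theta},\qquad s'=s\chi(|x|/\sqrt d).\tag{3.2}$$
The second factor increases $S$ by $s'$.

A *step* writes a state on $\mathcal F_d\otimes\mathcal K$ as a finite sum $\sum_j\omega_j$ of positive operators and conjugates each $\omega_j$ by a unitary $W(w_j)\otimes U_j$. We require that $U_j^\dagger SU_j=S+s_j$ and that $w_j=c_j\varphi(z_j)+c_j'\varphi(z_j')$ with unit vectors $z_j,z_j'$. A simple query acts on the reduced state of $\mathcal F_d\otimes\mathcal K$ as a step. The algorithm's other unitaries leave that state unchanged.

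Put $D=2m+2$ and assume $D\le d$. The *moves* of a step are the pairs
$$\big(c_j\varphi(z)+c_j'\varphi(z'),\ s_j\big)\in\mathcal E_D\times\mathbb R,$$
where $z,z'\in\mathbb C^D$ are unit vectors with $\langle z,z'\rangle=\langle z_j,z_j'\rangle$.

**Lemma 3.2.** *Let $\omega_0$ be the vacuum tensored with a state of $\mathcal K$, and let $\omega$ result from at most $m$ steps. Let $\mathcal B$ be the set of sums of one move from each step. There is a state $\omega'$ on $\mathcal F_D\otimes\mathcal K$, with the same vacuum probability and the same marginal on $\mathcal K$ as $\omega$, such that for every closed $\mathcal A\subseteq\mathcal E_D\times\mathbb R$,*
$$\Pr_{\omega'}[(Y,S)\in\mathcal A+\mathcal B]\ \ge\ \Pr_{\omega_0}[(Y,S)\in\mathcal A].$$
*Here $Y$ is the heterodyne outcome on $\mathcal F_D$.*

**Reading off the total weight.** Let $\mathcal C\subseteq\mathcal E_D$ consist of all sums $\sum_{a=1}^mc_a\varphi(z_a)$ with $c_a\in\mathbb C$ and unit $z_a\in\mathbb C^D$. Define the seminorm
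$$\|y\|_*=\sup_{0\ne M\in\mathcal C}|\langle M,y\rangle|/\|M\|.$$
It agrees with the Euclidean norm on $\mathcal C$.

**Lemma 3.3.** *There is $K=O(m\sqrt\ell)$ such that a standard complex Gaussian $\xi\in\mathcal E_D$ has $\|\xi\|_*\le K$ with probability $1-o(1)$ as $m\to\infty$.*

**Lemma 3.4.** *Every $M=\sum_{a=1}^mc_a\varphi(z_a)\in\mathcal C$ satisfies $\sigma|\sum_ac_a|\lesssim\|M\|$.*

*Proof of Theorem 1.1.* Choose a large constant $A$, then a small constant $c$, and put
$$m=\big\lfloor c(d/\epsilon^2)^{1/5}/\log^{3/5}d\big\rfloor,\qquad \sigma=A\epsilon m\sqrt\ell,\qquad \delta=1/(100\epsilon).$$
Then $\sigma^2m^3\ell^2/d\le A^2c^5$ and $\sigma^4/d\le A^4\epsilon^2/m=o(\epsilon^2)$. Since $\epsilon\ge d^{-1/3}$, also $V/d\le A^2\epsilon^2m^3\ell/d=o(\epsilon^2)$. Suppose that an algorithm succeeds with $T$ queries, where $4T+2\le m$.

Start $\mathcal K$ in the state whose $S$-amplitude is uniform on $[-\delta,\delta]$. Then $\theta$ has density $\sin^2(\delta\theta)/(\pi\delta\theta^2)$, so $|\theta|\le100/\delta=O(1)$ with probability above $0.99$. On this event, Lemma 3.1 shows that with probability at least $0.99$ we have $f\in\mathcal P_d$ and
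$$\big|\log Z-\tfrac d2\log2\pi-\tfrac V2+\theta\big|\le\epsilon .$$
After rounding the output, $2T$ simple queries therefore give a finitely valued estimate $\hat\theta$ with $|\hat\theta-\theta|\le4\epsilon$ with probability at least $0.6$.

Add a last step that translates $\theta$ by $-\hat\theta$. It commutes with $S$ and displaces nothing. In the state $\omega'$ of Lemma 3.2,
$$\Pr[\theta\in I]\ge0.6,\qquad I=[-4\epsilon,4\epsilon].\tag{3.3}$$

Take $\mathcal A=\{\|y\|_*\le K\}\times[-\delta,\delta]$. By Lemmas 3.2 and 3.3, $(Y,S)\in\mathcal A+\mathcal B$ with probability $1-o(1)$. By (3.2), each element of $\mathcal B$ has the form $(M,\sum_ts_t)$ with $M=i\sum_{t\le2T}s_t\varphi(z_t)$.

Suppose that two points of $\mathcal A+\mathcal B$ have the same first coordinate $y+M=y'+M'$. Since $M-M'\in\mathcal C$,
$$\|M-M'\|=\|y'-y\|_*\le2K .$$
Lemma 3.4 bounds $|\sum s_t-\sum s_t'|$ by $O(K/\sigma)$, which is at most $\delta$ for large $A$. Hence, with probability $1-o(1)$, $S$ lies in an interval $J(Y)$ of length $3\delta$ determined by $Y$.

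Condition on $Y$, and let $P$ and $Q$ project onto $\theta\in I$ and $S\in J(Y)$. Bounding $\|PQ\|$ by the Hilbert–Schmidt norm, as in [19], gives
$$\|P+Q\|\le1+\|PQ\|\le1+\sqrt{8\epsilon\cdot3\delta/2\pi}<1.2 .$$
But the two probabilities, averaged over $Y$, sum to at least $1.6-o(1)$ by (3.3). This is a contradiction. ∎

## 4 Quantum Algorithm for Coherent Sampling

The basic operation removes the conditioning on one noisy observation. It is constructed in Appendix C.

**Lemma 4.1.** *Let $x\sim\rho$ and $o\sim\mathcal N(x,I/L)$, and let $\rho^o$ be the law of $x$ given $o$. There is a quantum operation with $\widetilde O(\kappa(d+\kappa)^{1/4}\epsilon^{-2})$ gradient queries that maps $|\rho^o\rangle$ to within trace distance $\epsilon$ of $|\rho\rangle$, on average over $o$.*

> **Algorithm 1: Coherent sampling from one classical sample**
>
> **Input:** a sample $x$. Put $J=\Theta(\log(d/\epsilon))$, $L_j=2^jL$, and $t=\sum_{j<J}L_j$.
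>
> 1. Draw independent $o_j\sim\mathcal N(x,I/L_j)$ for $0\le j<J$. Put $f_j=f+\sum_{i<j}\frac{L_i}2|\cdot-o_i|^2$ and $c=t^{-1}\sum_{j<J}L_jo_j$.
> 2. Prepare $|g\rangle$ for the Gaussian $g=\mathcal N(c-\nabla f(c)/t,\ I/t)$.
> 3. For $j=J-1,\dots,0$, apply Lemma 4.1 for $f_j$ with error $\epsilon/(2J)$.

*Proof of Theorem 1.2(1).* The output depends on the sample through a channel, so we may assume $x\sim\rho$ at a cost of $\epsilon_0$. Then $\rho_j\propto e^{-f_j}$ is the law of $x$ given $o_0,\dots,o_{j-1}$. The potential $f_j$ is $L_j$-smooth with condition number at most $\kappa$, and $\rho_{j+1}=\rho_j^{o_j}$. Thus line 3 maps $|\rho_J\rangle$ to $|\rho\rangle$ with average error at most $\epsilon/2$.

It remains to check line 2. We have $\rho_J\propto ge^{-r}$ with $0\le r(x)\le L|x-c|^2/2$. Therefore
$$\langle g|\rho_J\rangle=\frac{\mathbb E_ge^{-r/2}}{(\mathbb E_ge^{-r})^{1/2}}\ge1-\frac L4\Big(\frac dt+\frac{|\nabla f(c)|^2}{t^2}\Big).$$
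Since $c\sim\mathcal N(x,I/t)$ and $\mathbb E_\rho|\nabla f|^2\le Ld$, the right side has mean $1-O(d2^{-J})$. Our choice of $J$ makes the average error of line 2 at most $\epsilon/2$. ∎

## 5 Quantum Lower Bound for Coherent Sampling

We need a refinement of Lemma 3.4 that tells two distant points apart. It is proved in Appendix B.5.

**Lemma 5.1.** *Let $z_1,\dots,z_m\in\mathbb C^D$ be unit vectors with $|z_1-z_2|\ge1$. There are real numbers $\psi_a$ with $\psi_1-\psi_2\ge1/2$ such that, for all $c\in\mathbb C^m$,*
$$\sigma\Big|\sum_ac_a\psi_a\Big|\lesssim\ell^3\Big\|\sum_ac_a\varphi(z_a)\Big\|.$$

*Proof of Theorem 1.2(2).* Use (3.1) with $\theta=0$, $\sigma=m\ell^4$, and $m=\lfloor cd^{1/5}/\log^2d\rfloor$ for a small constant $c$. By Lemma 3.1, $f\in\mathcal P_d$ with probability at least $0.99$. Put
$$\tau_\Gamma(x)=\sqrt{\gamma(x)}\,e^{-G(\hat x)/2-V/4}.$$
Outside the ball $|x|<\sqrt d/2$, this agrees with $((2\pi)^{-d/2}e^{-V/2}Z\rho)^{1/2}$. On that ball, both functions have expected squared norm at most $e^{-d/4}$. So Lemma 3.1 gives $\|\tau_\Gamma-\sqrt\rho\|\to0$ in probability.

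Suppose that an algorithm succeeds with $T$ queries, where $4T+2\le m$, and pass to $2T$ simple queries. Let $\Psi(\Gamma)$ be its full final state and $\varrho_\Gamma$ the state of its output register $x$. Put $\Xi(\Gamma)=\Psi(\Gamma)\otimes\tau_\Gamma$, with $\tau_\Gamma$ in a new register $x'$. This is a unit vector in the joint space with $\mathcal F_d$. If $\mathsf X$ swaps $x$ and $x'$, then
$$\langle\Xi,\mathsf X\,\Xi\rangle=\mathbb E\langle\tau_\Gamma|\varrho_\Gamma|\tau_\Gamma\rangle\ge F/2 .$$

By (F2), $\Xi=W(-\varphi(\hat x')/2)\Phi$, where
$$\Phi(\Gamma;x')=\sqrt{\gamma(x')}\,\Psi(\Gamma-\varphi(\hat x')).$$
Shifting $\Gamma$ by $\varphi(\hat x')$ changes each query by a known phase, so $\Phi$ can be prepared with $2T$ simple queries. By (F1),
$$\Big\langle\Phi,\ \mathsf X\,W\Big(\frac{\varphi(\hat x)-\varphi(\hat x')}2\Big)\Phi\Big\rangle\ge F/2.\tag{5.1}$$

The pair $(x,x')$ has the same law in $\Phi$ as in $\Xi$. A cap $\{u':|u-u'|<1\}$ has measure at most $e^{-d/8}$. By Cauchy–Schwarz, the event $|\hat x-\hat x'|<1$ has probability at most $e^{-d/16+V/2}=o(1)$. So we may replace $(\hat x,\hat x')$ in (5.1) by a finitely valued pair at distance at least 1, with error $o(1)$.

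Now prepare $\Phi$, apply the displacement and the swap, and undo the preparation. This takes $4T+1$ steps and returns $\mathcal F_d$ to the vacuum with probability at least $F^2/4-o(1)$. The same holds for the state $\omega'$ of Lemma 3.2.

Every total displacement in $\mathcal B$ has the form
$$M=\tfrac12\varphi(z_1)-\tfrac12\varphi(z_2)+i\sum_{a\ge3}s_a\varphi(z_a),\qquad |z_1-z_2|\ge1,\quad s_a\in\mathbb R .$$
Its coefficients satisfy $\operatorname{Re}\sum_ac_a\psi_a\ge1/4$. Lemma 5.1 gives $\|M\|\gtrsim m\ell$, so $\|M\|_*>2K$. By Lemmas 3.2 and 3.3, the event $\|Y\|_*\le K$ has probability $o(1)$ in $\omega'$ and $1-o(1)$ in the vacuum. Hence $\omega'$ has vacuum probability $o(1)$, a contradiction. ∎

## References

1. A. M. Childs, T. Li, J.-P. Liu, C. Wang, R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. NeurIPS 2022. arXiv:2210.06539.
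2. R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. STOC 2020. arXiv:1911.03043.
3. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
4. F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
5. F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
6. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
7. A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
8. B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
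9. A. Cornelissen, Y. Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. arXiv:2207.08643.
10. C. Liu, Q. Wang, Z. Ji. Quantum speedups for log-concave sampling from local structure. arXiv:2609.20253.
11. R. Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987.
12. A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
13. B. Chen, M. Gao, X. Wang, S. Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094.
14. A. Cornelissen, S. Apers, S. Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.
15. Z. Chen, S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. RANDOM 2019.
16. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
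17. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
18. A. Ambainis, L. Magnin, M. Roetteler, J. Roland. Symmetry-assisted adversaries for quantum state generation. CCC 2011.
19. D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.
20. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
21. W. Arveson. Subalgebras of C\*-algebras III: multivariable operator theory. *Acta Math.* 181, 1998.

## A Related Work

### A.1 Classical sampling and integration

Ge, Lee, and Lu [2] obtain their dimension dependence from a product of low-dimensional instances. Our instances have no product structure. They are spherical mixed $p$-spin fields with a radial cutoff, a family that Zhou and Suzuki [6] use for a superpolylogarithmic lower bound on classical sampling. The sampler of [3] uses $O_\alpha(d^\alpha)$ first-order queries for every $\alpha>0$. It has total variation error $1/10$ on $C^2$ potentials with a known minimizer and $I\preceq\nabla^2f\preceq2I$.

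The observations in Algorithm 1 are a discrete form of stochastic localization [16]. The half-turns about an auxiliary point in Appendix C are modeled on the proximal bouncy particle sampler [4], with an exact flow in place of bounces. Our contraction estimate adapts that of Chen and Vempala [15].

### A.2 Quantum computing

Quantum annealing estimators were improved in [9], and samplers for locally decomposable potentials were given in [10]. Dimension-dependent quantum lower bounds are known for volume estimation with membership queries [11] and for real linear algebra and convex optimization [7, 8]. We know of no earlier one for $Z$ at bounded condition number.

The arguments of [7, 8] use the fact that $T$ matrix-vector queries produce Fourier frequencies of rank at most $T$. The bound on the number of rows in Appendix B.2 is an analogue for tensors of all degrees. Purified oracles and symmetrization are established tools [17, 18]. Lemma C.2 is due to Belovs and Yolcu [12]. Cayley transforms enter related simulation algorithms in [13], and related methods are applied to volume estimation in [14].

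## B Quantum Lower Bounds: Details

### B.1 Proof of Lemma 3.1

The term containing $\theta$ has Hessian $O(|\theta|/d)$. The other perturbation is homogeneous of degree 0 for $|x|\ge\sqrt d/2$, so it suffices to consider $\sqrt d/4\le|x|\le\sqrt d$.

For a unit vector $a$, let $u(t)=(x+ta)/|x+ta|$. At $t=0$ we have $u'\perp u$, $|u'|\lesssim d^{-1/2}$, and $|u''|\lesssim d^{-1}$. Tensors with $u'$ in different sets of positions and $u$ elsewhere are orthogonal. Hence
$$\|(u^{\otimes k})'\|\lesssim\sqrt{k/d},\qquad \|(u^{\otimes k})''\|\lesssim k/d .$$
The Gaussian process $\partial_a^2[\chi(|x|/\sqrt d)G(\hat x)]$ therefore has variance $O(\sum_kk^2\sigma_k^2/d^2)=O(\sigma^2m^3\ell/d^2)$. Its canonical metric is at most $\sigma m^{O(1)}/d$ times the Euclidean metric on the bounded set of pairs $(x/\sqrt d,a)\in\mathbb R^{2d}$. Dudley's entropy bound gives expected supremum $O(\sqrt{\sigma^2m^3\ell/d^2}\cdot\sqrt{d\ell})$, which is the first claim.

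Let $X$ be the average of $e^{-G(u)-V/2}$ over the sphere, so that $\mathbb EX=1$. The inner product $t$ of two independent uniform unit vectors satisfies $\mathbb Ee^{\lambda t}\le e^{\lambda^2/2d}$. With a standard normal $g$,
$$\mathbb EX^2=\mathbb Ee^{\sum_k\sigma_k^2t^k}\le\mathbb Ee^{\sigma_1^2t+Vt^2}=\mathbb Ee^{(\sigma_1^2+\sqrt{2V}g)t}\le\frac{e^{\sigma^4/(2d-4V)}}{\sqrt{1-2V/d}} .$$
So $\operatorname{Var}X\lesssim(V+\sigma^4)/d$. The Gaussian integrals defining $X$ and $(2\pi)^{-d/2}e^{\theta-V/2}Z$ differ only on $|x|<\sqrt d/2$. This ball has Gaussian measure at most $e^{-d/4}$, and both integrands have expectation at most $e^{|\theta|}$. ∎

### B.2 Proof of Lemma 3.2

For a subspace $E\subseteq\mathbb C^d$, let $\mathcal F(E)\subseteq\mathcal F_d$ be the Fock space of $\bigoplus_{k=1}^NE^{\otimes k}$. For fixed $a\in\{0,2\}$, Schur–Weyl duality gives
$$\mathcal F(\mathbb C^a\oplus E)\otimes\mathcal K=\bigoplus_\lambda S_\lambda(E)\otimes\mathcal M_\lambda .$$
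Here $S_\lambda(E)$ is nonzero exactly when the partition $\lambda$ has at most $\dim E$ rows, and the nonzero ones are inequivalent irreducible representations of $U(E)$. The spaces $\mathcal M_\lambda$ do not depend on $E$. Inclusions $E\subseteq E'$ act only on the first factors.

The *twirl* of an operator is its average under conjugation by $U(E)$. It removes the off-diagonal blocks and makes each first factor maximally mixed. So it determines, and is determined by, the partial traces of the diagonal blocks over the $S_\lambda(E)$. This has two consequences.

- (i) Take $a=2$. A positive operator supported on partitions with at most $D-2$ rows has the same $U(d-2)$-twirl as some positive operator supported on $\mathcal F_D\otimes\mathcal K$.
- (ii) Take $a=0$. Two operators supported on $\mathcal F_D\otimes\mathcal K$ with the same $U(d)$-twirl have the same $U(D)$-twirl.

By induction on the steps, we construct a $U(D)$-invariant state $\omega'$ on $\mathcal F_D\otimes\mathcal K$ with the same $U(d)$-twirl as the current state $\omega$. Initially $\omega'=\omega_0$.

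Consider a step with $\omega=\sum_j\omega_j$. After $t$ steps, $\omega$ is supported on the closed span of the spaces $\mathcal F(E)\otimes\mathcal K$ with $\dim E\le2t$. So is each $\omega_j\preceq\omega$, and so is each rotation of $\omega_j$. Rotate $\omega_j$ and $w_j$ together so that $z_j,z_j'\in\mathbb C^2$. This changes no $U(d)$-twirl, before or after the step.

Each such $E$ lies in $\mathbb C^2\oplus E'$ with $\dim E'\le2t\le D-2$. Hence (i) gives a positive $\omega_j'$ on $\mathcal F_D\otimes\mathcal K$ with the same $U(d-2)$-twirl as $\omega_j$. By (ii),
$$\omega'=\sum_j\int_{U(D)}g\omega_j'g^\dagger\,dg .$$
Define the next state by conjugating each integrand by $W(gw_j)\otimes U_j$. It is $U(D)$-invariant by (F1). It has the required $U(d)$-twirl because $W(w_j)\otimes U_j$ commutes with $U(d-2)$. This completes the induction.

The twirl determines the vacuum probability and the marginal on $\mathcal K$. By (F3), each step translates the law of $(Y,S)$ in each integrand by one of its moves. The inequality follows by a second induction on the steps. ∎

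### B.3 Proof of Lemma 3.3

The set $\mathcal C$ lies in the image of a polynomial map of degree $N+1$ in $p=2m(D+1)$ real variables. Warren's theorem [20] says that $n\ge p$ real polynomials of degree at most $N+1$ in $p$ variables take at most $(4e(N+1)n/p)^p$ strict sign patterns.

Take $k\ge e^p$ unit vectors in $\mathcal C$ at mutual distance at least $t$, where $t\le2$. A random real hyperplane separates a given pair with probability at least $t/\pi$. So some $n=\lceil2\pi t^{-1}\log k\rceil$ hyperplanes give all $k$ vectors distinct strict sign patterns. With $x=(\log k)/p$, Warren's bound reads $x\le\log(O(Nx/t))$. Hence $\log k\lesssim p\log(2N/t)$.

Dudley's bound now gives $\mathbb E\|\xi\|_*\lesssim\sqrt{p\log N}\lesssim m\sqrt\ell$. The function $\|\cdot\|_*$ is 1-Lipschitz, so Gaussian concentration finishes the proof. ∎

### B.4 Proof of Lemma 3.4

For $m\le n\le2m^3$, put $R=1+1/n$. We use the Drury–Arveson space [21] of the ball of radius $R$. It consists of the functions $h(\zeta)=\sum_{k\ge0}\langle h_k,\zeta^{\otimes k}\rangle$, with $h_k$ symmetric, under the norm
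$$\|h\|_n^2=\sum_kR^{2k}\|h_k\|^2 .$$
Let $\|h\|_{\mathrm M}\ge\|h\|_n$ be the operator norm of multiplication by $h$. Symmetrization is a contraction, so $\|\langle z,\cdot\rangle\|_{\mathrm M}\le R|z|$. For unit $z$ and bounded holomorphic $F$, von Neumann's inequality gives
$$\|F(\langle z,\cdot\rangle)\|_{\mathrm M}\le\sup_{|w|<R}|F(w)|.\tag{B.1}$$
This also holds for row- and column-valued $F$.

We claim that
$$\sigma\Big|\sum_ac_a\big(h(z_a)-h(0)\big)\Big|\lesssim(n/m)^{3/2}\|h\|_n\|M\|.\tag{B.2}$$
Put $\alpha_k=\|\sum_ac_az_a^{\otimes k}\|^2$. By Cauchy–Schwarz, the left side is at most $\sigma\|h\|_n(\sum_{k\ge1}e^{-k/n}\alpha_k)^{1/2}$. For $k\le N$ we use $\sigma^2e^{-k/n}\lesssim(n/m)^3\sigma_k^2$.

For the tail, write $\alpha_k=\sum_{a,b}\bar c_ac_b\langle z_a,z_b\rangle^k$. Interpolate $w^{k-1}$ at the $m^2$ nodes $\langle z_a,z_b\rangle$, which lie in the closed unit disc. The divided differences of order $j$ are at most $k^j$. By Newton's formula, the interpolant has coefficients of total absolute value at most $(2k)^{m^2}$. Therefore
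$$\alpha_k\le(2k)^{m^2}\max_{1\le j\le m^2}\alpha_j\le(2k)^{m^2}(1+m)^3\|M\|^2/\sigma^2 .$$
Since $\sum_{k>m^6}(2k)^{m^2}e^{-k/(2m^3)}\le e^{-m^3/3}$ for large $m$, (B.2) follows.

The Blaschke factor $B(w)=R(1-w)/(R^2-w)$ has modulus 1 on $|w|=R$, and $B(1)=0$. Take $n=m$ and $h=\prod_aB(\langle z_a,\cdot\rangle)$. Then $\|h\|_m\le1$ by (B.1), $h$ vanishes at every $z_a$, and $h(0)=R^{-m}\ge1/e$. Now apply (B.2). ∎

### B.5 Proof of Lemma 5.1

By Lemma 3.4, the term $h(0)$ may be dropped from (B.2). So it suffices to write $\psi_a=\sum_jF_j(z_a)$, with scales $n_j\in[m,2m^3]$ such that
$$\sum_j(n_j/m)^{3/2}\|F_j\|_{n_j}\lesssim\ell^3.\tag{B.3}$$

**Choice of $\psi$.** Put $x_a=\operatorname{Re}\langle z_1-z_2,z_a\rangle/|z_1-z_2|\in[-1,1]$, so that $x_1-x_2\ge1$. Let $\mathcal G$ be the set of $y\in[-1,1]$ with
$$\#\{a:|x_a-y|\le r\}\le12mr\quad\text{for all }r>0 .$$
By the Hardy–Littlewood maximal inequality, $[-1,1]\setminus\mathcal G$ has measure at most $1/2$. Let $\psi_a$ be the measure of $\mathcal G\cap[-1,x_a]$. Then $\psi_1-\psi_2\ge1/2$.

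For $y\in\mathcal G$, the $j$th nearest $x_a$ is at distance at least $j/(12m)$ from $y$. Summing over those $a$ that $y$ separates from a fixed $b$ gives
$$\sum_a|z_a-z_b|^{-2}\le\sum_{j\ge1}\Big(\frac j{12m}+|x_b-y|\Big)^{-2}\le\frac{12m}{|x_b-y|}\le144m^2.\tag{B.4}$$
Integrating over $y\in\mathcal G$, and reading $0/0$ as 0, we get
$$\max_b\sum_a\frac{|\psi_a-\psi_b|}{|z_a-z_b|^2}\lesssim m\ell.\tag{B.5}$$

**A holomorphic partition of unity.** On $|w|\le R=1+1/n$, define
$$\Lambda=\big(1+n(1-w)/2\big)^{1-1/\ell},\qquad p=\frac2{1+\Lambda},\qquad q=1-p .$$
The base of $\Lambda$ has real part at least $1/2$ and modulus at most $m^{O(1)}$. So $|\Lambda|$ is comparable to the modulus of the base, $|\Lambda|\ge1/2$, and $\operatorname{Re}\Lambda\ge|\Lambda|/\ell$. Using $1-|q|^2=4\operatorname{Re}\Lambda/|1+\Lambda|^2$, we obtain
$$|q|+\frac{|p|}{3\ell}\le1,\qquad |p(w)|\lesssim\min\Big\{1,\frac1{n|R-w|}\Big\}.\tag{B.6}$$
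A subscript $a$ denotes composition with $\langle z_a,\cdot\rangle$. Put $\pi_a=p_a\prod_{a'<a}q_{a'}$. Since $q(1)=0$, the sum $\sum_a\pi_a=1-\prod_aq_a$ equals 1 at every $z_b$.

We claim that for any multipliers $g_a$ with $\|g_a\|_{\mathrm M}\le1$,
$$\Big\|\sum_a\pi_ag_a\Big\|_{\mathrm M}\le3\ell,\qquad\Big\|\sum_a\pi_ag_a\Big\|_n\lesssim\ell\sqrt{m/n}.\tag{B.7}$$
The only zero of $q$ is a simple one at $w=1$. Put $\beta=\sqrt{q/B}$ and $\tilde\beta=B\beta$, with $B$ as in Appendix B.4. By (B.6) and the maximum principle, the vectors $(\beta,\sqrt{p/3\ell})$ and $(\tilde\beta,\sqrt{p/3\ell})$ have norm at most 1. Apply (B.1) to the first as a column and to the second as a row, and telescope. The multipliers
$$C_a=\sqrt{p_a}\prod_{a'<a}\beta_{a'},\qquad \tilde C_a=\sqrt{p_a}\prod_{a'<a}\tilde\beta_{a'}$$
then satisfy $\sum C_a^\dagger C_a\preceq3\ell$ and $\sum\tilde C_a\tilde C_a^\dagger\preceq3\ell$. Since $\pi_ag_a=\tilde C_ag_aC_a$, the first bound follows. The second follows by applying this factorization to the constant function. Indeed, $\|C_a\|_n^2$ is at most the mean of $|p|$ on $|w|=R$, which is $O(\ell/n)$.

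**Pairs.** Let $\pi'_b$ be the partition at scale $n$ or $n/2$. In the latter case its factors are bounded on a larger disc, so (B.6) and (B.7) hold for it in the norms of scale $n$.

Put $\delta_a=R-\langle z_a,\cdot\rangle$. By (B.1) and (B.6), $\pi_a\delta_a$ and $\pi'_a\delta_a$ have multiplier norm $O(1/n)$. For $z_a\ne z_b$, a Neumann series gives
$$\|(\delta_a+\delta_b)^{-1}\|_{\mathrm M}\le\frac1{2-|z_a+z_b|}\le\frac4{|z_a-z_b|^2}.$$
Let $g_{ab}$ be multipliers that vanish when $z_a=z_b$. Let $\Theta$ bound the row and column sums of the matrix $(\|g_{ab}\|_{\mathrm M}/|z_a-z_b|^2)$. We claim that $H=\sum_{a,b}\pi_a\pi'_bg_{ab}$ satisfies
$$\|H\|_{\mathrm M}\lesssim\ell\Theta/n,\qquad\|H\|_n\lesssim\ell\Theta\sqrt m/n^{3/2}.\tag{B.8}$$
To see this, write $g_{ab}=(\delta_a+\delta_b)\tilde g_{ab}$, so that
$$H=\sum_a\pi_a\sum_b(\pi'_b\delta_b)\tilde g_{ab}+\sum_b\pi'_b\sum_a(\pi_a\delta_a)\tilde g_{ab}.$$
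Each inner sum has multiplier norm $O(\Theta/n)$, and (B.7) bounds the outer sums.

**Summing the scales.** Put $h_n=\sum_a\psi_a\pi_a$ for $n=m,2m,4m,\dots,n_*$, where $m^3\le n_*<2m^3$. By (B.7), $\|h_m\|_m\lesssim\ell$. At the points $z_1,\dots,z_m$, the difference $h_n-h_{n/2}$ agrees with $\sum_{a,b}\pi_a\pi'_b(\psi_a-\psi_b)$. This function has norm $O(\ell^2(m/n)^{3/2})$ by (B.5) and (B.8). These $O(\ell)$ terms satisfy (B.3). It remains to represent $\psi_a-h_{n_*}(z_a)$.

Work at scale $n_*$. For $y\in\mathcal G$, put
$$P_y=\sum_{x_a>y}\pi_a,\qquad E_y=\sum_{x_b<y<x_a}\pi_a\pi_b .$$
By (B.4) and (B.8), $\|E_y\|_{\mathrm M}\lesssim\ell/m$, which is at most $1/8$ for large $m$. At each point $z_t$ we have $(2P_y-1)^2=1-4E_y$. Also $|R-\langle z_a,z_t\rangle|\ge|z_a-z_t|^2/2$, so (B.4) and (B.6) show that $P_y(z_t)$ is within $O(1/m)$ of $\mathbf 1[x_t>y]$. Hence $(2P_y-1)(1-4E_y)^{-1/2}$ equals the sign of $x_t-y$ at $z_t$. In other words,
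$$\mathbf 1[x_t>y]=(P_y+E_yH_y)(z_t),\qquad H_y=\big(P_y-\tfrac12\big)\frac{(1-4E_y)^{-1/2}-1}{E_y},$$
where the fraction denotes its power series. By (B.7), $\|H_y\|_{\mathrm M}\lesssim\ell$.

Integrate over $\mathcal G$. This shows that $\psi_t-h_{n_*}(z_t)$ is the value at $z_t$ of
$$\sum_{x_b<x_a}\pi_a\pi_b\int_{\mathcal G\cap(x_b,x_a)}H_y\,dy .$$
Each integral has multiplier norm $O(\ell|\psi_a-\psi_b|)$. By (B.5) and (B.8), the sum has norm $O(\ell^3(m/n_*)^{3/2})$. This proves (B.3). ∎

## C Quantum Algorithm for Coherent Sampling: Details

We prove Lemma 4.1. Rescale so that $L=1$ and $\mu=1/\kappa$. Put $k=\lceil2(d+\kappa)^{1/4}\rceil$ and $\eta=1/(4k)$.

### C.1 A measure-preserving contraction

A *turn* acts on $(x,u,v)\in\mathbb R^{3d}$. It follows
$$\dot x=\eta v,\qquad\dot u=-v,\qquad\dot v=u-\eta\nabla f(x)\tag{C.1}$$
for time $\pi$ and then negates $u$. The flow preserves volume, the density $\rho(x)\gamma(u)\gamma(v)$, and the point $y=x+\eta u$.

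A *round* takes a fresh register $u$ and performs $k$ turns, each with a fresh register $v$. Used registers are kept, so a round is a bijection.

**Lemma C.1.** *Run a round from two initial conditions with the same values of the registers $v$, and let $\delta$ denote differences. Then $|\delta x|\le2|\delta x_0|+|\delta u_0|$ throughout. If $\delta u_0=0$, then $|\delta x_k|^2\le(1-\mu/32)|\delta x_0|^2$ at the end.*

*Proof.* Let $g$ be the difference of the two gradients, so that $\langle g,\delta x\rangle\ge\max\{|g|^2,\mu|\delta x|^2\}$. Let $I_i=\int_0^\pi g(s)\sin s\,ds$ in turn $i$. Solving $\ddot u=-u+\eta\nabla f(x)$ gives $\delta u_i=\delta u_{i-1}-\eta I_i$. At time $t$ of turn $i$, it gives
$$\delta x=\delta x_0+\eta(2i-1-\cos t)\delta u_0-\eta^2\sum_{j<i}\big(2(i-j)-\cos t\big)I_j-\eta^2\int_0^t\sin(t-s)g(s)\,ds .$$
Let $\nu$ be the measure with density $\eta^2(2(k-i)+1)\sin s$ in turn $i$. Its mass is $2\eta^2k^2=1/8$. With $A=\int|g|\,d\nu$, we obtain
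$$|\delta x-\delta x_0|\le\tfrac12|\delta u_0|+A+2\eta^2\sup|\delta x| .$$
Since $A\le\sup|\delta x|/8$ and $\eta\le1/4$, the first claim follows.

Now let $\delta u_0=0$ and normalize $|\delta x_0|=1$. Then $|\delta x-\delta x_0|\le A+4\eta^2\le1/2$. The quantity $E=\int\langle g,\delta x\rangle\,d\nu$ therefore satisfies $E\ge\mu/32$. Cauchy–Schwarz gives $A^2\le E/8$. Since $\delta x_k=\delta x_0-\int g\,d\nu$,
$$|\delta x_k|^2\le1-2E+2(A+4\eta^2)A+A^2\le1-2E+4A^2+16\eta^4\le1-\tfrac32E+16\eta^4 .$$
Our choice of $k$ gives $16\eta^4\le\mu/64$, which proves the second claim. ∎

Negating $v$ reverses the flow (C.1). So the lemma also applies to inverse rounds, with the final values of $u$ and $v$ in place of the initial ones.

### C.2 The ideal evolution

Start from $|\rho^o\rangle$ with every auxiliary register in $|\gamma\rangle$. Transport the wave function through $r$ rounds. This is unitary because the rounds preserve volume.

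Let $z$ denote all coordinates, let $P=\rho\otimes\gamma\otimes\cdots\otimes\gamma$, and let $p$ be the density of $o$. At every time the state is
$$\Psi(z)=\sqrt{P(z)\,\gamma(o-X(z))/p(o)},\tag{C.2}$$
where $X(z)$ is the initial position found by running the dynamics backward. If $o\sim p$ and $z\sim\Psi^2$, then $z\sim P$, and $\xi=o-X(z)$ is a standard Gaussian independent of $z$.

At the end, write $z=(x,\zeta)$ and let $\varrho_o$ be the reduced state of $x$. Take $x,x'\sim\rho$ and a standard Gaussian $\zeta$, all independent. Integrating over $o$ and applying Lemma C.1 to the inverse rounds gives
$$\mathbb E_o\langle\rho|\varrho_o|\rho\rangle=\mathbb E\,e^{-|X(x,\zeta)-X(x',\zeta)|^2/8}\ge1-(1-\mu/32)^r\frac d{4\mu}.$$
So $r=O(\kappa\log(\kappa d/\epsilon))$ rounds give average trace distance at most $\epsilon/2$.

### C.3 Implementing the evolution

**Lemma C.2 ([12]).** *Suppose that each input has unit vectors $a,b$, a vector $\beta$, and a unitary $O$, such that for every two inputs*
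$$\langle b,b'\rangle-\langle a,a'\rangle=\langle O\beta,O'\beta'\rangle-\langle\beta,\beta'\rangle.\tag{C.3}$$
*Then one algorithm with $q$ controlled calls to $O$ maps each $a$ to within $2\|\beta\|/\sqrt q$ of $b$.*

*Proof.* By (C.3), an input-independent unitary on a possibly larger space maps $a\oplus O\beta$ to $b\oplus\beta$. Alternating it with $O$ converts $q^{-1/2}(a\oplus\cdots\oplus a\oplus\beta)$ into $q^{-1/2}(b\oplus\cdots\oplus b\oplus\beta)$, one of the $q$ summands at a time. Omitting $\beta$ at the two ends costs $2\|\beta\|/\sqrt q$. ∎

Our inputs are the pairs $(f,o)$. Identities of the form (C.3) add along the evolution if we take direct sums of the vectors $\beta$ and of the unitaries $O$. Input-independent unitaries contribute nothing. A single query contributes itself as $O$ and the current unit vector as $\beta$.

In each turn, change coordinates to $y=x+\eta u$ and $\tilde u=u-\eta\nabla f(y)$, and change back at the end. This takes two queries. In between, $y$ is fixed and
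$$\dot{\tilde u}=-v,\qquad\dot v=\tilde u-w,\qquad w=\eta\big(\nabla f(x)-\nabla f(y)\big).$$
The vector $w$ depends only on $(y,\tilde u)$, and $|w|\le\eta^2|u|$. So the generator is an input-independent rotation plus the skew-adjoint operator $\mathsf B=w\cdot\nabla_v$.

The state (C.2) is locally Lipschitz, and it and its first derivatives have Gaussian decay. We may therefore differentiate under the integral and integrate by parts:
$$\frac d{dt}\langle\Psi,\Psi'\rangle=\langle\mathsf B\Psi,\Psi'\rangle+\langle\Psi,\mathsf B'\Psi'\rangle .$$
Integrating over the turn gives (C.3) with
$$\beta=\big((1-\mathsf B)\Psi_t/\sqrt2\big)_{0\le t\le\pi},\qquad O=(1+\mathsf B)(1-\mathsf B)^{-1}.$$

Lemma C.1 shows that $X$ is $O(1)$-Lipschitz in the current $v$. Indeed, undoing the partial turn costs a constant factor, undoing the earlier turns of the round costs another, and earlier rounds contract. By (C.2),
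$$2\mathsf B\Psi/\Psi=-\langle w,v\rangle+\langle\xi,(\partial_vX)w\rangle .$$
Here $v$ is independent of $w$, and $\xi$ is independent of $z$. Hence
$$\mathbb E_o\|\mathsf B\Psi\|^2\lesssim\mathbb E|w|^2\le\eta^4d\le1.\tag{C.4}$$
Each turn thus contributes $O(1)$ to $\mathbb E_o\|\beta\|^2$, for a total of $O(rk)$.

It remains to implement $O$. After a Fourier transform from $v$ to $\omega$, it multiplies by $(1+i\langle w,\omega\rangle)/(1-i\langle w,\omega\rangle)$. Two queries compute $w$ and two uncompute it. If the scratch registers start in wave packets of radius $h$, then $w$ is perturbed by $O(h)$. The perturbed operator $\tilde{\mathsf B}$ changes $O\beta$ at time $t$ by at most $\sqrt2\|(\tilde{\mathsf B}-\mathsf B)\Psi_t\|$. By the calculation in (C.4), this is $O(h)$ in root mean square, uniformly in $f$, so it can be made negligible.

The direct sum of all the unitaries $O$ takes $O(1)$ queries, since the label of a summand can route the relevant registers to the oracle. Lemma C.2 with $q=O(rk/\epsilon^2)$ now implements the ideal evolution with average error at most $\epsilon/2$. The total is $\widetilde O(\kappa(d+\kappa)^{1/4}\epsilon^{-2})$ queries, which proves Lemma 4.1. ∎
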